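# Inception Beyond Dominance: The Complexity of Optimal Misinformation Attacks on Normal-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In an inception attack, a player lies about its own rewards to steer a robust opponent. McMahan et al. (2024) optimize over fake rewards that have a dominant strategy, and leave the unrestricted problem unsolved. We determine how far their restriction can be lifted in normal-form games, for each notion of rationality they name. Against a victim that expects Nash play, it is strongly NP-hard to tell whether the best lie earns the attacker its maximum reward or nothing. Under the Strong Exponential Time Hypothesis, even writing down a profitable lie, when one is promised to exist, cannot be done in subexponential time. The problem is also NP-hard against a victim that only rules out dominated actions. In contrast, against a victim that expects maximin play, we compute in polynomial time a lie that earns the most that any victim belief could concede. The same holds against a victim that expects a coarse correlated equilibrium, provided it has a unique best response to each pure action.

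## 1 Introduction

An agent that plans against an opponent needs a model of what the opponent wants. When the opponent supplies that model, it has a reason to lie. The agent's designer may be unable to check the report, but does choose the solution concept that turns the report into a prediction. It is therefore useful to know how this choice affects the damage a lie can do and the effort needed to find it.

We work in the inception model of McMahan et al. (2024). The attacker knows both reward matrices $(A,B)$ and announces a fake matrix $B^\dagger$. The victim derives from $(A,B^\dagger)$ a set of plausible attacker strategies and optimizes against the worst of them. The attacker then exploits the victim using its true rewards. McMahan et al. restrict $B^\dagger$ to have a dominant strategy, so that all rational victims hold the same belief. In a normal-form game, the best such lie is found by trying each column.

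This restriction can cost the attacker its entire value, but removing it raises two difficulties. First, the belief becomes the whole solution set of a possibly degenerate game, and a lower bound must handle every such set. Second, the attacker never has to solve the fake game, because the victim does. An attacker could thus hope to make the victim perform a hard search on its behalf. Hardness of the optimal value alone does not exclude this.

**Our Contributions.** We show that the tractability of unrestricted inception depends on the victim's solution concept. Let $\hat V$ be the value of the best dominant-strategy attack. We identify an efficiently computable *ceiling* $\bar V$, the most the attacker can earn under any belief. With $m$ attacker actions, our results are as follows.

| Victim expects | Optimal inception | Source |
|---|---|---|
| Dominant strategy | Value $\hat V$, polynomial time | McMahan et al. |
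| Maximin play | Value $\bar V$, polynomial time | Theorem 2 |
| Coarse correlated equilibrium (CCE) | Value $\bar V$, polynomial time, in tie-free games | Theorem 2 |
| Nash equilibrium (NE) | Strongly NP-hard to tell value $1$ from $0$ | Theorem 3 |
| Nash equilibrium | No profitable lie in time $2^{o(m)}$, under SETH | Theorem 4 |
| Undominated actions | NP-complete; time $2^m$ is optimal under SETH | Theorem 5 |

The hard games of Theorem 3 are tie-free and satisfy $\hat V=0$ and $\bar V=1$. On these games, a CCE victim can always be fully exploited in polynomial time, while deciding whether a Nash victim can be exploited at all is NP-hard. Theorem 4 addresses the second difficulty above. It uses the Upper Bound Theorem for polytopes to limit how much search a lie can delegate to the victim.

Our lower bounds apply to Markov games, since they already hold at horizon one. Our algorithms are for horizon one only.

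### 1.1 Related Work

**Misreported Rewards.** The closest work is McMahan et al. (2024), who build on the worst-case rationality of Aghassi and Bertsimas (2006). To our knowledge, neither an optimal algorithm nor a lower bound was known for their unrestricted problem in normal-form games. In Stackelberg games, Gan et al. (2019) study followers who imitate other types. Birmpas et al. (2021) compute an optimal unrestricted fake matrix in polynomial time, and Chen et al. (2022) treat extensive-form games. There, the victim commits first and the liar acts in line with its lie. Kolumbus and Nisan (2022) study users who misreport to their own learning agents, and Rubinstein (2017) proves hardness for a third party who lies about a signaling scheme.

**Game Modification.** Reward design can install a chosen equilibrium (Wu et al., 2023; Han et al., 2026), and cheaply implementing a target in undominated strategies is NP-hard (Chen et al., 2023). These designers change both players' rewards and pay for the change. Our attacker changes only its own reported rewards, at no cost. Our maximin lie is a diagonal game with a prescribed solution, in the tradition of Bohnenblust et al. (1950).

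**Equilibrium Complexity.** Many questions about the Nash equilibria of a given game are NP-hard (Gilboa and Zemel, 1989; Conitzer and Sandholm, 2008). Those reductions fix both matrices, whereas ours must work for every second matrix. We use best-response polytopes (see von Stengel, 2002) and strategically zero-sum games (Moulin and Vial, 1978). Keiding (1997) applied the Upper Bound Theorem to count equilibria. One of our reductions passes through exact-weight independent set in bipartite graphs, whose strong NP-hardness is due to Milanič and Monnot (2009).

### 1.2 Notations

Standard definitions and the outside results we use are collected in Appendix A.

**Normal-form Games.** The victim chooses a row in $[n]$ and the attacker a column in $[m]$. Their reward matrices $A$ and $B$ are rational, and $A_i$ denotes row $i$ of $A$. We write $\Delta(n)$ and $\Delta(m)$ for the mixed strategies, $\Delta(I)$ for those supported on a set $I$, and $e_i$ for a pure strategy. The victim's best responses to $y$ are $BR(y):=\arg\max_i A_iy$.

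A game is *tie-free* if $BR(e_j)$ is a single row for every column $j$. Almost every game is tie-free. Throughout, "poly" denotes a polynomial in the input length.

## 2 Unrestricted Inception

**Victim Beliefs.** A victim is described by a map from fake matrices $B^\dagger$ to nonempty closed belief sets $Y(B^\dagger)\subseteq\Delta(m)$. Besides dominant strategies, Example 3 of McMahan et al. names four notions of rationality.

**Definition 1 (Beliefs).**

- *Maximin:* $Y_{\rm MM}(B^\dagger):=\arg\max_{y\in\Delta(m)}\min_i B^\dagger_iy$.
- *Coarse correlated:* $Y_{\rm CCE}(B^\dagger)$ is the set of column marginals of the CCEs of $(A,B^\dagger)$.
- *Nash:* $Y_{\rm NE}(B^\dagger)$ is the set of attacker strategies in the NEs of $(A,B^\dagger)$.
- *Undominated:* $Y_{\rm UD}(B^\dagger):=\Delta(J)$, where $J$ is the set of columns that survive elimination of strictly dominated actions. Our results hold for one round of elimination and for iterated elimination.

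### 2.1 Game Outcomes for a Fixed Belief

Both players are worst-case rational. Given a belief $Y$, the victim's optimal strategies and the attacker's value are

$$X(Y):=\arg\max_{x\in\Delta(n)}\ \min_{y\in Y}x^\top Ay,\qquad V(Y):=\max_{y\in\Delta(m)}\ \min_{x\in X(Y)}x^\top By .$$

We will usually locate $X(Y)$ by exhibiting a saddle point.

**Observation 1 (Saddle Points).** *Let $y\in Y$ and $x\in\Delta(BR(y))$. If $x^\top Ay'\ge x^\top Ay$ for all $y'\in Y$, then $x\in X(Y)\subseteq\Delta(BR(y))$.*

No belief can separate identical rows of $A$. Call a maximal set $I$ of identical rows a *class*, and call it *exposed* if $BR(y)=I$ for some $y\in\Delta(m)$. Confining the victim to $I$ earns the attacker $\operatorname{val}(I):=\max_y\min_{i\in I}B_iy$. It turns out that no belief is worth more than the best exposed class.

**Theorem 1 (Ceiling).** *Let $\bar V:=\max\{\operatorname{val}(I): I\text{ is an exposed class}\}$. Then $V(Y)\le\bar V$ for every nonempty closed $Y\subseteq\Delta(m)$.*

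### 2.2 Optimal Attacks

**Definition 2 (Inception).** For $\mathsf S\in\{{\rm MM},{\rm CCE},{\rm NE},{\rm UD}\}$, the optimal inception value is

$$V^*_{\mathsf S}:=\sup_{B^\dagger\in\mathbb R^{n\times m}}V\big(Y_{\mathsf S}(B^\dagger)\big).\tag{INC}$$

A strictly dominant column $j$ gives all four victims the belief $\{e_j\}$. Hence $\hat V=\max_jV(\{e_j\})$, and $\hat V\le V^*_{\mathsf S}\le\bar V$. Both extremes can occur in the same game.

**Example 1 (Beyond Dominance).** Consider the following true and fake games.

| | True: $L$ | True: $R$ | Fake: $L$ | Fake: $R$ |
|---|---|---|---|---|
| $U$ | $1,\ 0$ | $2,\ 0$ | $1,\ -16$ | $2,\ 0$ |
| $C$ | $0,\ 1$ | $4,\ 1$ | $0,\ -1$ | $4,\ 0$ |
| $D$ | $-2,\ 0$ | $5,\ 0$ | $-2,\ 4$ | $5,\ 0$ |

Let $p$ be the probability of $R$. The victim's payoffs $1+p$, $4p$ and $7p-2$ all increase with $p$, so it best-responds to the smallest $p$ in its belief. The attacker earns $1$ if this $p$ lies in $(1/3,2/3)$, and $0$ otherwise.

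1. A dominant strategy gives $p\in\{0,1\}$, so $\hat V=0$.
2. No lie helps against a Nash or undominated victim: $V^*_{\rm NE}=V^*_{\rm UD}=0$.
3. The smallest $p$ over the CCEs of the fake game is $1/2$, so $V^*_{\rm CCE}=1$.

## 3 The Complexity of Inception

We first attain the ceiling against maximin and CCE victims. We then prove lower bounds for the other two victims.

### 3.1 Efficiently Attacking Maximin and CCE Victims

A class $I\ne[n]$ with common row $u$ is exposed exactly when the following linear program (LP) has positive value:

$$\max_{y\in\Delta(m),\ \delta\in\mathbb R}\ \delta\quad\text{s.t.}\quad (u-A_i)y\ge\delta\quad\forall i\notin I.\tag{EXP}$$

A basic optimal solution uses at most $n$ columns. A maximin victim can be made to believe exactly this strategy.

**Lemma 1.** *Given a rational $y\in\Delta(m)$ with $|\operatorname{supp}y|\le n$, one can compute in polynomial time a matrix $B^\dagger$ with $Y_{\rm MM}(B^\dagger)=\{y\}$.*

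A CCE victim is harder to control, since its belief contains every Nash strategy. However, Observation 1 only requires $y$ to be the *worst* plausible strategy for row $u$. We arrange this with a CCE on three rows. The third row has small probability and large fake penalties, which deter the attacker's deviations. We build $B^\dagger$ together with a dual certificate that no other CCE is worse for $u$.

**Lemma 2.** *Let the game be tie-free. Given a class $I$ and a rational $y$ with $BR(y)=I$, one can compute in polynomial time a matrix $B^\dagger$ with $X(Y_{\rm CCE}(B^\dagger))=\Delta(I)$.*

> **Algorithm 1: Ceiling Inception**
>
> **Require:** $A$, $B$, and $\mathsf S\in\{{\rm MM},{\rm CCE}\}$
>
> 1. For each class $I$, find a basic optimal solution $(y_I,\delta_I)$ of (EXP). If $I=[n]$, use $(e_1,1)$.
> 2. Among the classes with $\delta_I>0$, choose one that maximizes $\operatorname{val}(I)$.
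> 3. Return the matrix that Lemma 1 (for MM) or Lemma 2 (for CCE) builds from $y_I$.

**Theorem 2.** *In every game, $V^*_{\rm MM}=\bar V$. In every tie-free game, $V^*_{\rm CCE}=\bar V$. In both cases, Algorithm 1 returns an optimal inception attack in polynomial time.*

**Remark 1 (Ties).** The hypothesis for CCE cannot simply be dropped. If the victim's payoff $5$ in Example 1 is changed to $4$, then $\bar V=1$ but $V^*_{\rm CCE}=0$.

### 3.2 Hardness of Attacking Nash Victims

**Corners.** The set $Y_{\rm NE}(B^\dagger)$ can be complicated, but it is always generated by points from a finite list that depends only on $A$. Call $y\in\Delta(m)$ a *corner* if it is the only solution $y'\in\mathbb R^m$ of

$$\mathbf 1^\top y'=1,\qquad y'_j=0\quad\forall j\notin\operatorname{supp}y,\qquad A_iy'=A_{i'}y'\quad\forall i,i'\in BR(y).\tag{1}$$

**Lemma 3 (Corners).**

*(a) For every $B^\dagger$, the set $Y_{\rm NE}(B^\dagger)$ is a finite union of polytopes whose vertices are corners.*

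*(b) For every corner $y$, some $B^\dagger$ has $Y_{\rm NE}(B^\dagger)=\{y\}$.*

In our reductions, each row is *good* or *bad*. The attacker's true reward is $1$ on good rows and $0$ on bad rows. By Lemma 3(b), it earns $1$ if some corner has only good best responses.

The attacker might also profit from creating several equilibria at once. To prevent this, we add one common vector to all rows of $A$. This leaves best responses and equilibria unchanged, but determines which equilibrium the victim fears most.

**Theorem 3.** *It is NP-hard to distinguish $V^*_{\rm NE}=1$ from $V^*_{\rm NE}=0$. This holds for tie-free games in which $B\in\{0,1\}^{n\times m}$, the entries of $A$ are integers bounded by a polynomial in $m$, $\hat V=0$, and $\bar V=1$.*

Thus, unless P = NP, the optimal value cannot be efficiently approximated within any factor, or with additive error below $1/2$.

**Delegated Search.** Theorem 3 does not yet show that lies are hard to *find*, because we have no efficient test of whether a given lie works. To close this gap, we encode a formula on $N$ variables using only $N/8$ good rows. Restricted to those rows, the attacker's best-response polytope has far fewer than $2^N$ vertices, whatever the lie. If the lie works, one of these vertices reveals a satisfying assignment through an LP.

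**Lemma 4 (Extraction).** *Given a CNF formula $\varphi$ on $N$ variables, where $16$ divides $N$, one can build in polynomial time a tie-free game with $m=32N$ and $B\in\{0,1\}^{n\times m}$ such that:*

*(a) if $\varphi$ is satisfiable, some $B^\dagger$ has $V(Y_{\rm NE}(B^\dagger))=1$;*

*(b) given any rational $B^\dagger$ with $V(Y_{\rm NE}(B^\dagger))>0$, a satisfying assignment can be found in time $2^{3N/4}$ times a polynomial in the lengths of $\varphi$ and $B^\dagger$.*

**Theorem 4.** *Assume SETH. No algorithm running in time $2^{o(m)}\cdot{\rm poly}$ outputs a rational $B^\dagger$ with $V(Y_{\rm NE}(B^\dagger))>0$ for every tie-free game with $B\in\{0,1\}^{n\times m}$ and $V^*_{\rm NE}=1$.*

**Remark 2 (Worst-Case Rationality).** Theorems 3 and 4 use the model's assumption that the attacker guards against every strategy in $X(Y)$. They do not apply to a victim who breaks ties in the attacker's favor.

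### 3.3 Hardness of Attacking Undominated Victims

Remark 4 of McMahan et al. suggests replacing the dominant column by a set $J$ of equally dominant columns. Against an undominated victim, these lies already induce every possible belief $\Delta(J)$. Trying all sets therefore solves (INC), and we show that this is essentially the best possible method.

**Theorem 5.** *Deciding whether $V^*_{\rm UD}$ reaches a given threshold is NP-complete and can be done in time $2^m\cdot{\rm poly}$. For tie-free games with $B\in\{0,1\}^{n\times m}$:*

*(a) it is NP-hard to distinguish $V^*_{\rm UD}=1$ from $V^*_{\rm UD}=0$, and to find a lie of positive value when one exists;*

*(b) under SETH, the two cases cannot be distinguished in time $(2-\delta)^m\cdot{\rm poly}$ for any $\delta>0$.*

## 4 Conclusions

All rational victims respond alike to a dominant-strategy lie, but they differ once arbitrary lies are allowed. Against maximin victims, and against CCE victims in tie-free games, the dominant-strategy attack can be improved efficiently up to the ceiling. Against Nash and undominated victims, even detecting an improvement is NP-hard.

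We leave open the complexity for CCE victims in games with ties, and for victims who expect a correlated equilibrium. We also do not know whether finding a lie against a Nash victim is hard assuming only P $\ne$ NP.

### Broader Impact Statement

These results are theoretical and may help designers compare solution concepts. The lower bounds are worst-case statements and do not certify that any particular system is safe.

## A Extended Preliminaries

**Equilibria.** An NE is a pair of mixed strategies that are best responses to each other. For a distribution $\sigma$ on $[n]\times[m]$ with marginals $x$ and $y$, write $\langle\sigma,A\rangle:=\sum_{i,j}\sigma_{ij}A_{ij}$. Then $\sigma$ is a CCE of $(A,B^\dagger)$ if

$$\langle\sigma,A\rangle\ge\max_iA_iy\qquad\text{and}\qquad\langle\sigma,B^\dagger\rangle\ge\max_jx^\top B^\dagger e_j.$$

Every game has an NE, and the product distribution of an NE is a CCE.

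**SETH.** The Strong Exponential Time Hypothesis (Impagliazzo and Paturi, 2001) says that for every $\delta>0$ there is a $k$ such that $k$-SAT on $N$ variables has no $O((2-\delta)^N)$-time algorithm.

**Known Results.** We use three standard facts.

- **(F1)** For a bipartite graph on $[m]$, the vertices of $\{z\in[0,1]^m: z_j+z_{j'}\le1\text{ for all edges }jj'\}$ are the indicator vectors of independent sets. This follows from total unimodularity.
- **(F2)** The vertices of a $d$-dimensional rational polytope given by $f$ inequalities can be listed in time $\binom{f}{\lfloor d/2\rfloor}\cdot{\rm poly}$. A lexicographic perturbation makes the polytope simple. The perturbed polytope has at most $2\binom f{\lfloor d/2\rfloor}$ vertices (McMullen, 1970), which can be visited by pivoting (Dyer, 1983; Avis and Fukuda, 1992).
- **(F3)** Hitting Set asks whether some $J\subseteq[m]$ with $|J|\le k$ meets each of the given sets $E_1,\dots,E_T\subseteq[m]$. It is NP-hard. Under SETH, it has no $(2-\delta)^m\cdot{\rm poly}$ algorithm for any $\delta>0$ (Cygan et al., 2016).

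**Good and Bad Rows.** Suppose $B$ is $1$ on good rows and $0$ on bad rows. Then $V(Y)=1$ if every strategy in $X(Y)$ uses only good rows. Likewise, $V(Y)=0$ if some strategy in $X(Y)$ uses only bad rows.

## B Proofs for Section 2

### B.1 Proof of Observation 1

The strategy $x$ guarantees $\max_iA_iy$ against $Y$. No strategy earns more than this against $y$, and only those in $\Delta(BR(y))$ earn as much. ∎

### B.2 Proof of Theorem 1

Let $\mathcal P$ be the convex hull of the rows of $A$. Choose $x^*$ in the compact set $X(Y)$ to maximize $x^\top A\mathbf 1$, and put $u^*:=x^{*\top}A$. Every $x$ with $x^\top A\ge u^*$ also lies in $X(Y)$. Hence $u^*$ is the only feasible point of the LP

$$\max\{z\mathbf 1: z\in\mathcal P,\ z\ge u^*\}.$$

Let $\eta\ge0$ be optimal multipliers for the constraints $z\ge u^*$. Then $u^*$ maximizes $zy$ over $z\in\mathcal P$, where $y:=\mathbf 1+\eta$ is strictly positive.

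Write $u^*=\sum_gp_gu_g$ as a convex combination of vertices $u_g$ of the maximizing face. Each $u_g$ is a vertex of $\mathcal P$, so it is a row of $A$ and uniquely maximizes $zh_g$ for some vector $h_g$. It therefore uniquely maximizes $z(y+\epsilon h_g)$ for every $\epsilon>0$. For small $\epsilon$, the vector $y+\epsilon h_g$ is positive, and normalizing it shows that the class $I_g$ of $u_g$ is exposed.

By the minimax theorem, some $x_g\in\Delta(I_g)$ satisfies $x_g^\top By'\le\operatorname{val}(I_g)\le\bar V$ for all $y'\in\Delta(m)$. The strategy $x:=\sum_gp_gx_g$ has $x^\top A=u^*$, so $x\in X(Y)$. It holds the attacker to at most $\bar V$. ∎

### B.3 Verification of Example 1

For an undominated victim, the smallest $p$ is $0$ or $1$. For a Nash victim, it is a corner by Lemma 3(a), and the corners are $p\in\{0,\frac13,\frac23,1\}$. This proves item 2.

In the fake game, the CCE constraints for deviations to $C$, $R$ and $L$ say that the following are nonnegative:

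$$g_C=\sigma_{UL}-2\sigma_{UR}-2\sigma_{DL}+\sigma_{DR},$$
$$g_R=-16\sigma_{UL}-\sigma_{CL}+4\sigma_{DL},\qquad g_L=16\sigma_{UR}+\sigma_{CR}-4\sigma_{DR}.$$

Comparing coefficients gives

$$2p-1=\sum_i(\sigma_{iR}-\sigma_{iL})\ge\tfrac52g_C+g_R+\tfrac38g_L\ge0.$$

Now take $\sigma_{UR}=\sigma_{DL}=\frac1{10}$ and $\sigma_{CL}=\sigma_{DR}=\frac4{10}$. Then $p=\frac12$ and $g_C=g_R=g_L=0$. Since $C$ is the victim's best deviation at $p=\frac12$, this is a CCE. This proves item 3. ∎

## C Proofs for Section 3.1

### C.1 Proof of Lemma 1

Let $\operatorname{supp}y=\{j_1,\dots,j_s\}$. For $i\le s$, set $B^\dagger_i:=e_{j_i}^\top/y_{j_i}$. Let all remaining rows copy the first. Then $\min_iB^\dagger_iy'=\min_{j\in\operatorname{supp}y}y'_j/y_j$. This equals $1$ at $y'=y$ and is smaller at every other $y'\in\Delta(m)$. ∎

### C.2 Proof of Lemma 2

Fix $t\in I$. Put $u:=A_t$ and $\lambda:=u-(uy)\mathbf 1^\top$, so that $\lambda y'=uy'-uy$ for all $y'\in\Delta(m)$. By Observation 1, applied to each $x\in\Delta(I)$, it suffices to find $B^\dagger$ such that

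$$y\in Y_{\rm CCE}(B^\dagger)\qquad\text{and}\qquad\lambda y'\ge0\quad\forall y'\in Y_{\rm CCE}(B^\dagger).\tag{2}$$

**Two easy cases.** If $B^\dagger$ is $1$ on a set $J$ of columns and $0$ elsewhere, then $Y_{\rm CCE}(B^\dagger)=\Delta(J)$. If $BR(e_j)=I$ for some $j$, taking $J=\{j\}$ proves the lemma directly. If $\lambda$ vanishes on $\operatorname{supp}y$, taking $J=\operatorname{supp}y$ gives (2). Assume that neither case applies.

**Choosing three rows and two columns.** Since $\lambda y=0$, some $k\in\operatorname{supp}y$ has $\lambda_k>0$. Let $r$ be the unique best response to $e_k$. Then $\{r\}$ is a class, and it differs from $I$, so $r\notin I$.

Row $t$ beats row $r$ against $y$, and hence on some column. If these were the only two rows, the first easy case would apply. We may therefore fix a third row $\ell\notin\{t,r\}$.

Let $d:=A_r-u$, so that $d_k>0$ and $dy<0$. Define

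$$\nu:=-\sum_{j\ne k}y_jd_j,\qquad\theta_0:=\frac{y_kd_k}{\nu},\qquad\rho_0:=y_k+\theta_0(1-y_k),\qquad\beta_0:=\frac{\lambda_k}{d_k}.$$

Since $\nu>y_kd_k>0$, we have $0<\theta_0<1$ and $\rho_0>\theta_0$. Consequently,

$$\sum_{j\ne k}y_j(\lambda_j-\beta_0\rho_0d_j)=-y_k\lambda_k+\beta_0\rho_0\nu=y_k\lambda_k\Big(\frac{\rho_0}{\theta_0}-1\Big)>0.$$

Fix a column $j\ne k$ with $\gamma:=\lambda_j-\beta_0\rho_0d_j>0$.

**The certificate.** For a small parameter $s\ge0$, put

$$q:=e_k+se_j,\qquad\beta:=\frac{\lambda q}{dq},\qquad M_i:=\lambda-\beta(A_i-u)\quad\forall i\in[n].$$

Then $M_t=\lambda$ and $M_rq=0$. At $s=0$, tie-freeness gives $M_iq=M_{ik}=\beta_0(A_{rk}-A_{ik})>0$ for every $i\ne r$. Every distribution $\sigma'$ with column marginal $y'$ satisfies

$$\langle\sigma',M\rangle=\lambda y'-\beta\big(\langle\sigma',A\rangle-uy'\big).\tag{3}$$

**The equilibrium.** For parameters $\varepsilon$ and $\theta$, define $\sigma$ by

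$$\sigma_{\ell k}=\varepsilon,\qquad\sigma_{rk}=y_k-\varepsilon,\qquad\sigma_{rj'}=\theta y_{j'},\quad\sigma_{tj'}=(1-\theta)y_{j'}\quad\forall j'\ne k,$$

with all other entries zero. Its column marginal is $y$. Its row marginal $x$ has

$$x_\ell=\varepsilon,\qquad x_r=y_k-\varepsilon+\theta(1-y_k),\qquad x_t=(1-\theta)(1-y_k).$$

Choose $(\varepsilon,\theta)$ to solve the two linear equations

$$\theta\nu+\varepsilon(A_{rk}-A_{\ell k})=y_kd_k,\tag{4}$$
$$\varepsilon M_{\ell k}=s\,(x_rM_{rj}+x_t\lambda_j).\tag{5}$$

Equation (4) says exactly that $\langle\sigma,A\rangle=uy$.

At $s=0$, the system is nonsingular with solution $(0,\theta_0)$. As $s\to0$, the bracket in (5) tends to $\rho_0(\lambda_j-\beta_0d_j)+(1-\rho_0)\lambda_j=\gamma>0$. So for all sufficiently small $s>0$, the system is nonsingular and

$$\beta>0,\qquad0<\varepsilon<y_k,\qquad0<\theta<1,\qquad M_iq>0\quad\forall i\ne r.\tag{6}$$

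These are sign conditions on constant-degree polynomials in $s$ whose coefficients have polynomial length. By Cauchy's root bound, their positive roots are at least $2^{-{\rm poly}}$. Trying $s=\frac12,\frac14,\dots$ thus finds a valid $s$ in polynomial time. For this $s$, $\sigma$ is a probability distribution.

**The fake matrix.** Let $B^\dagger$ equal $M$, except for the entries

$$B^\dagger_{tk}:=M_{tk}-M_tq=-s\lambda_j,\qquad B^\dagger_{\ell j}:=M_{\ell j}-\frac{M_\ell q}{s},$$
$$B^\dagger_{\ell j'}:=M_{\ell j'}-\frac{|x^\top Me_{j'}|}{\varepsilon}\quad\forall j'\notin\{j,k\}.$$

This matrix has three properties.

1. $B^\dagger\le M$, with equality on the support of $\sigma$. This follows from (6).
2. $B^\dagger q\ge0$, with equality in rows $t$, $r$ and $\ell$. This follows from (6) and the first two modifications.
3. $x^\top B^\dagger\le0$. Since $M_{rk}=-sM_{rj}$, entry $k$ equals $\varepsilon M_{\ell k}-s(x_rM_{rj}+x_t\lambda_j)$, which is zero by (5). Property 2 gives $x^\top B^\dagger q=0$, so entry $j$ is zero too. Every other entry is $x^\top Me_{j'}-|x^\top Me_{j'}|\le0$.

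**Verification of (2).** By (4), $\langle\sigma,A\rangle=uy=\max_iA_iy$. By property 1 and (3), $\langle\sigma,B^\dagger\rangle=\langle\sigma,M\rangle=0$. Property 3 now shows that $\sigma$ is a CCE, so $y\in Y_{\rm CCE}(B^\dagger)$.

Let $\sigma'$ be any CCE, with marginals $x'$ and $y'$. Then

$$0\le\frac{x'^\top B^\dagger q}{1+s}\le\langle\sigma',B^\dagger\rangle\le\langle\sigma',M\rangle\le\lambda y'.$$

The four inequalities use, in order, property 2, the attacker's CCE constraint, property 1, and (3) with the victim's CCE constraint. ∎

### C.3 Proof of Theorem 2

Algorithm 1 solves $O(n)$ LPs and finds an exposed class $I$ with $\operatorname{val}(I)=\bar V$ and $BR(y_I)=I$. In standard form, (EXP) has $n-|I|+1\le n$ equations, so $|\operatorname{supp}y_I|\le n$. Lemma 1 or Lemma 2 then yields a belief $Y$ with $X(Y)=\Delta(I)$. Its value is $\bar V$, which is optimal by Theorem 1. ∎

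### C.4 Verification of Remark 1

The victim again best-responds to the smallest $p$ in its belief. Row $C$ is now the unique best response exactly when $\frac13<p<1$, so $\bar V=1$. Fix $B^\dagger$ and let $b_i:=B^\dagger_{iL}-B^\dagger_{iR}$.

If $b_U\ge0$, there is an NE with $p=0$. If $b_U<0\le b_C$, there is an NE with $p=\frac13$. In both cases the attacker earns $0$.

Otherwise $b_C<0$. For $\frac13<p<1$, the CCE conditions are

$$\sigma_{UL}-2\sigma_{UR}-2\sigma_{DL}\ge0,\qquad\sum_ib_i\sigma_{iL}\ge0,\qquad\sum_ib_i\sigma_{iR}\le0.$$

Given such a CCE, move all the mass in column $R$ to $(C,R)$, reduce that mass slightly, and renormalize. All three conditions still hold, and $p$ has decreased. Hence the smallest $p$ never lies in $(\frac13,1)$. ∎

## D Proofs for Section 3.2

For a nonempty set $I$ of rows and a set $J$ of columns, define the polytope

$$F(I,J):=\{y\in\Delta(J): I\subseteq BR(y)\}.$$

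For a given $B^\dagger$, let $J(x):=\arg\max_jx^\top B^\dagger e_j$.

### D.1 Proof of Lemma 3

(a) A pair $(x,y)$ is an NE exactly when $y\in F(\operatorname{supp}x,J(x))$. So $Y_{\rm NE}(B^\dagger)$ is a union of finitely many polytopes $F(I,J)$. A vertex $y$ of $F(I,J)$ is the unique solution of its active constraints. These constraints are equivalent to (1), so $y$ is a corner.

(b) Let $\bar a$ be the average of the rows $A_i$ with $i\in BR(y)$. Define

$$B^\dagger_{ij}:=\bar a_j-A_{ij}-\mathbb I[j\notin\operatorname{supp}y].$$

The matrices $A$ and $-B^\dagger$ differ by the same vector in every row. Hence $(A,B^\dagger)$ has the same NEs as the zero-sum game $(-B^\dagger,B^\dagger)$. The attacker's equilibrium strategies are therefore the minimizers over $y'\in\Delta(m)$ of

$$\Big(\max_iA_iy'-\bar ay'\Big)+\sum_{j\notin\operatorname{supp}y}y'_j.$$

Both terms are nonnegative, and both vanish at $y$. If both vanish at $y'$, then $y'$ solves (1), so $y'=y$. ∎

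### D.2 Proof of Theorem 3

**From cliques to zero-weight sets.** Take a Clique instance with vertex set $W$, edge set $E$ and target size $k$. We may assume $2\le k\le|W|$ and $\binom k2\le|E|$.

Form a bipartite graph $\Gamma$ on the $m$ nodes $W\cup E\cup\{\star\}$. Join each $e\in E$ to its two endpoints, and leave $\star$ isolated. Assign the nonzero weights

$$w_e=1\quad(e\in E),\qquad w_v=|E|+1\quad(v\in W),\qquad w_\star=-\binom k2-(|E|+1)(|W|-k).$$

A nonempty set of nodes has weight zero exactly when it consists of $\star$, $\binom k2$ edges and $|W|-k$ vertices. Such a set is independent in $\Gamma$ exactly when its edges lie within the $k$ omitted vertices. So a $k$-clique exists if and only if $\Gamma$ has a nonempty independent set of weight zero.

**The game.** The columns are the nodes of $\Gamma$. Let $A^0$ have the following rows:

- a good row $e_j^\top$ for each node $j$;
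- a good row $(e_j+e_{j'})^\top$ for each edge $jj'$ of $\Gamma$;
- two bad rows, $2mw^\top$ and $-2mw^\top$.

Set $A:=A^0+4m\mathbf 1w^\top$. Best responses and corners can be computed from $A^0$. The bad rows of $A$ are $6mw^\top$ and $2mw^\top$, both positive multiples of $w^\top$. All entries are polynomially bounded integers.

Since $2m|w_j|>1$, each column has a unique best response, and it is bad. So the game is tie-free and $\hat V=0$. Since $w$ has entries of both signs, some $y\in\Delta(m)$ has $w^\top y=0$. All best responses to this $y$ are good, so $V(\{y\})=1$ and $\bar V=1$.

**If a clique exists.** Let $y$ be uniform on a nonempty independent set $J$ of weight zero. In $A^0$, the bad rows earn $0$ against $y$, and the good rows earn at most $1/|J|$. The rows $e_j^\top$ with $j\in J$ attain this bound. Hence $y$ is a corner with only good best responses, and Lemma 3(b) gives $V^*_{\rm NE}=1$.

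**If no clique exists.** We claim that every corner has a bad best response. Suppose a corner $y$ has only good ones. Put $\mu:=\max_iA^0_iy\in(0,1]$ and $z:=y/\mu$. Then $z$ lies in the polytope of (F1) for $\Gamma$.

We check that $z$ is a vertex. If not, some $h\ne0$ supported on $\operatorname{supp}y$ has $A^0_ih=0$ for all $i\in BR(y)$. For small $\epsilon>0$, the normalization of $y+\epsilon h$ solves (1), so it equals $y$. Thus $h$ is a multiple of $y$. But $A^0_iy=\mu>0$ for $i\in BR(y)$, which forces $h=0$, a contradiction.

By (F1), $y$ is uniform on a nonempty independent set. Its weight is a nonzero integer, so $|w^\top y|\ge1/m$. A bad row of $A^0$ then earns at least $2>\mu$. This contradiction proves the claim.

Now fix any $B^\dagger$ and let $Y:=Y_{\rm NE}(B^\dagger)$. By Lemma 3(a), some corner $y^*$ minimizes $w^\top y$ over $Y$. By the claim, $BR(y^*)$ contains a bad row $b$. Since $A_b$ is a positive multiple of $w^\top$, the point $y^*$ also minimizes $A_by$ over $Y$. Observation 1 gives $e_b\in X(Y)$, so $V(Y)=0$. ∎

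### D.3 Proof of Lemma 4

**The game.** Split the variables into $k:=N/8$ groups of eight, so that $k$ is even. There is one column $(g,a)$ for each group $g$ and each assignment $a\in\{0,1\}^8$ to it. Thus $m=256k=32N$. Let $A^0$ have the following rows:

- for each group $g$, a good row that is $-1$ on the columns of $g$ and $0$ elsewhere;
- for each clause, a bad row that is $-2$ on the columns $(g,a)$ where $a$ makes a literal of the clause true, and $0$ elsewhere;
- for each column, a bad *guard* row that is $1$ on that column and $-3$ elsewhere.

The guard rows make the game tie-free. We identify the good rows with $[k]$. Finally, put

$$\Lambda:=4^m\,m!,\qquad Q:=8\Lambda^2,\qquad c:=(Q,Q^2,\dots,Q^m)^\top,\qquad A:=A^0+\mathbf 1c^\top.$$

All entries have polynomial length. Again, best responses and corners can be computed from $A^0$.

**Step 1: Corners with only good best responses are satisfying assignments.** For a full assignment $\alpha$, let $y^\alpha$ be uniform on the $k$ columns that agree with $\alpha$. Against $y^\alpha$, the payoffs in $A^0$ are as follows:

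- every good row earns $-1/k$;
- every guard row earns at most $(4-3k)/k\le-2/k$;
- a clause row earns at most $-2/k$ if $\alpha$ satisfies the clause, and $0$ otherwise.

If $\alpha$ satisfies $\varphi$, then $BR(y^\alpha)=[k]$ and $y^\alpha$ is a corner. Together with Lemma 3(b), this proves part (a).

Conversely, let $y$ be a corner with $BR(y)\subseteq[k]$. Then $BR(y)$ consists of the groups of least mass. Because of the guard rows, $y$ is not pure. If the least mass were zero, all rows of $A^0$ in $BR(y)$ would vanish on $\operatorname{supp}y$, and (1) would have more than one solution. So every group has positive mass, and $|\operatorname{supp}y|\ge k$.

On the coordinates in $\operatorname{supp}y$, system (1) has rank at most $|BR(y)|\le k$. Uniqueness forces $|\operatorname{supp}y|=|BR(y)|=k$, so $y=y^\alpha$ for some $\alpha$. No clause row beats the good rows, so $\alpha$ satisfies $\varphi$.

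**Step 2: The victim responds to a single corner.** System (1) has integer coefficients of absolute value at most $4$. By Cramer's rule, every coordinate of a corner is a fraction with denominator at most $\Lambda$. Let $y\ne y'$ be corners, and let $j$ be the last coordinate where they differ. Then

$$|c^\top(y-y')|\ge Q^j/\Lambda^2-2Q^{j-1}=6Q^{j-1}\ge6.$$

Fix $B^\dagger$, let $Y:=Y_{\rm NE}(B^\dagger)$, and let $y^*$ be the corner in $Y$ with the least $c^\top y$. By Lemma 3(a), every point of $Y$ is a convex combination of corners in $Y$. So $y^*$ is the unique minimizer of $c^\top y$ over $Y$.

The entries of $A^0$ lie in $[-3,1]$, an interval of length less than $6$. Hence $y^*$ also minimizes $x^\top Ay$ over $Y$ for every $x\in\Delta(n)$, and $X(Y)=\Delta(BR(y^*))$. If $V(Y)>0$, then $BR(y^*)$ contains no bad row. By Step 1, $y^*=y^\alpha$ for a satisfying assignment $\alpha$, and $BR(y^*)=[k]$.

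**Step 3: Recovering the corner from the lie.** Suppose $V(Y)>0$. Consider the polytope

$$P:=\Big\{(x,v)\in\Delta([k])\times\mathbb R:\ x^\top B^\dagger e_j\le v\ \ \forall j\in[m],\quad v\le1+\max_{i,j}B^\dagger_{ij}\Big\}.$$

It has dimension $k$ and is given by $m+k+1\le258k$ inequalities. We have

$$\binom{258k}{k/2}\le(516e)^{k/2}\le2^{6k}=2^{3N/4},$$

so by (F2) its vertices can be listed within the stated time. For each vertex $(x,v)$, solve the LP

$$\min\{c^\top y: y\in F([k],J(x))\}.\tag{7}$$

If (7) is feasible, test whether its solution encodes a satisfying assignment.

It remains to show that some vertex succeeds. Since $y^*\in Y$, there is an NE $(x^*,y^*)$, and $x^*\in\Delta([k])$. Consider the face of $P$ on which $x^\top B^\dagger e_j=v$ for all $j\in\operatorname{supp}y^*$. It contains $(x^*,x^{*\top}B^\dagger y^*)$, so it contains a vertex $(x,v)$ of $P$.

For this vertex, $\operatorname{supp}y^*\subseteq J(x)$, and hence $y^*\in F([k],J(x))$. Every point of $F([k],J(x))$ forms an NE with $x$, so $F([k],J(x))\subseteq Y$. By Step 2, the unique solution of (7) is $y^*=y^\alpha$. This proves part (b). ∎

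### D.4 Proof of Theorem 4

Suppose such an algorithm exists. Given $\varphi$, add at most 15 unused variables so that $16$ divides $N$. Run the algorithm on the game of Lemma 4 for its allotted time. Since $m=32N$, both this time and the length of the output are at most $2^{o(N)}\cdot{\rm poly}$.

Run the procedure of Lemma 4(b) on the output, and accept exactly when it finds a satisfying assignment. By Lemma 4, this decides CNF-SAT in time $2^{3N/4+o(N)}\cdot{\rm poly}$, which contradicts SETH. ∎

## E Proofs for Section 3.3

### E.1 Proof of Theorem 5

Every belief has the form $\Delta(J)$ with $J\ne\varnothing$. Every such $J$ is induced by the matrix that is $1$ on the columns in $J$ and $0$ elsewhere. Given a lie, $J$ is computable in polynomial time, and so is $V(\Delta(J))$ by the two LPs of McMahan et al. (2024, Algorithm 1). This gives membership in NP and the $2^m\cdot{\rm poly}$ algorithm. It also shows that finding a lie of positive value is as hard as deciding whether one exists.

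**The game.** Take a Hitting Set instance $E_1,\dots,E_T\subseteq[m]$ with budget $k\ge1$. The columns are the $m$ elements. Let $A$ have the following rows:

- a good row $e_j^\top$ for each $j\in[m]$;
- a bad *safe* row with constant payoff $\tau:=2/(2k+1)$, so that $\frac1{k+1}<\tau<\frac1k$;
- for each $t\in[T]$, a bad *set* row that is $-m(T+1)$ on $E_t$ and $t+1$ elsewhere.

The unique best response to column $j$ is the last set row with $j\notin E_t$, or $e_j^\top$ if there is none. So the game is tie-free.

Fix a nonempty $J$, and let $y$ be uniform on $J$. If $J$ meets $E_t$, then set row $t$ earns at most $(T+1)-m(T+1)/|J|\le0$ against $y$. There are three cases.

1. *$J$ misses some $E_t$.* Set row $t$ earns at least $2$ on every column in $J$, so it strictly dominates every good row there. No strategy in $X(\Delta(J))$ uses a good row, and the value is $0$.
2. *$J$ is a hitting set with $|J|>k$.* Good rows earn at most $1/|J|<\tau$ against $y$, so the safe row is the unique best response to $y$. Its payoff is constant, so by Observation 1 it is the victim's only optimal strategy. The value is $0$.
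3. *$J$ is a hitting set with $|J|\le k$.* Now $BR(y)$ consists of the good rows indexed by $J$. Their uniform mixture earns $1/|J|$ against every strategy in $\Delta(J)$. By Observation 1, all optimal strategies use only good rows, and the value is $1$.

Thus $V^*_{\rm UD}=1$ if a hitting set of size at most $k$ exists, and $V^*_{\rm UD}=0$ otherwise. The game has exactly $m$ columns, so (F3) gives parts (a) and (b). ∎
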